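# A Short Proof of the Regret Bound for SMDPs and MDPs with Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** While the regret bound of Fruit and Lazaric (2017) for UCRL in semi-Markov decision processes (SMDPs) is easy to state, its proof passes through the theory of SMDPs with continuous actions, a reduction to MDPs, and the analysis of UCRL2. We give a short, self-contained proof of the same theorem for the same algorithm. The analysis never considers the gain or the bias of an optimistic model. Instead, we rescale the vector at which the planner stops and obtain a one-step inequality in the true SMDP. Estimation errors and changes of episode are then charged to a single sum. The argument also replaces the maximal reward rate by the optimal gain in the leading term.

## 1 Introduction

Options (Sutton et al., 1999) let an agent commit to a course of action for a random amount of time, and so turn a Markov decision process (MDP) into an SMDP. Fruit and Lazaric (2017) bounded the regret of learning with options by extending UCRL2 (Jaksch et al., 2010) to SMDPs. Their proof first shows that an extended SMDP with continuous actions has a solvable optimality equation and that the planner is nearly optimal in it. It then relates gains and diameters to those of a uniformized MDP, and finally follows the analysis of UCRL2. Later work on options (Fruit et al., 2017; Fruit, 2019) and on continuous-time MDPs (Gao and Zhou, 2022) also relies on uniformization. For MDPs, Lattimore and Szepesvári (2020, Ch. 38) give a compact analysis with known rewards and exact planning. It still needs the optimality equation of the extended model and a logarithmic bound on the number of episodes.

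In this paper, we prove the main theorem of Fruit and Lazaric, their Theorem 1, without these ingredients. We keep the principle of optimism and the martingale decomposition of Jaksch et al. We also use the inequality "span ≤ gain × diameter" of Bartlett and Tewari (2009), which we reprove in the form we need. Two steps appear to be new: rescaling the planner's output by the true gain, and paying for each episode with its own confidence widths. After recalling the algorithm (Sect. 3), we state the bound (Sect. 4) and apply it to options (Sect. 5). The appendices contain the full proof, including the termination of the planner. Beyond elementary probability, only Hoeffding's lemma is used without proof.

## 2 Preliminaries

**Learning in SMDPs.** An SMDP $M$ has $S$ states and $A$ actions. At decision step $i\ge1$, the agent is in state $s_i$ and picks an action $a_i$. We write $x_i=(s_i,a_i)$. The agent then observes a reward $r_i$, a holding time $\tau_i\ge0$ and a next state $s_{i+1}$. Given the past, the joint law of these three variables depends only on $x_i$.

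We denote the means by $\bar r(x)$ and $\bar\tau(x)$, and the next-state distribution by the row vector $p(x)$. Let $T_n=\sum_{i\le n}\tau_i$ and $n(t)=\sup\{n:T_n\le t\}$. The optimal gain is
$$\rho^*=\sup_{\pi,s}\ \limsup_{t\to\infty}\ \frac1t\,\mathbb E^\pi_s\sum_{i\le n(t)}r_i ,$$
where $\pi$ ranges over all history-dependent policies and $s$ over initial states.

**Definition 1.** The regret after $n$ decision steps is $\Delta(n)=\sum_{i\le n}(\rho^*\tau_i-r_i)$.

**Notation.** For $h\in\mathbb R^S$, let $\operatorname{sp}(h)=\max h-\min h$. A random variable $X$ is *$(\sigma,b)$-sub-exponential* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ whenever $b|\lambda|<1$. By Fatou's lemma, the inequality extends to $b|\lambda|=1$. Hoeffding's lemma (Hoeffding, 1963) states that a variable with values in an interval of length $c$ is $(c/2,0)$-sub-exponential.

## 3 SMDP-UCRL

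The algorithm receives $\delta\in(0,1)$ and the constants of Asm. 1 below. We abbreviate $R_{\max}$ to $R$. Episode $k$ starts at step $i_k$. Let $N_k(x)$ count the visits to $x$ before that step, and let $N_k^+=\max\{1,N_k\}$. The algorithm computes a policy $\pi_k$. It follows $\pi_k$ until the pair $x$ it is about to play has already been played $N_k^+(x)$ times in the episode.

**Confidence intervals.** Let $\ell=\log(2SAi_k/\delta)$ and $y=\log(240SAi_k^7/\delta)$. For $N=N_k(x)\ge1$, define
$$\beta_k^r(x)=\begin{cases}\sigma_r\sqrt{14\ell/N}&\text{if }N\sigma_r^2\ge2b_r^2y,\\ 14b_r\ell/N&\text{otherwise,}\end{cases}\qquad \beta_k^p(x)=\sqrt{\frac{14S\log(2Ai_k/\delta)}{N}}. \tag{1}$$
The radius $\beta_k^\tau$ is defined like $\beta_k^r$, with $(\sigma_\tau,b_\tau)$.

Let $C_k(x)$ be the set of triples $(\tilde r,\tilde\tau,\tilde p)$ such that $\tilde r\in[0,R\tau_{\max}]$, $\tilde\tau\in[\tau_{\min},\tau_{\max}]$, $\tilde p$ is a probability vector, and
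$$|\tilde r-\hat r_k(x)|\le\beta^r_k(x),\qquad|\tilde\tau-\hat\tau_k(x)|\le\beta_k^\tau(x),\qquad\|\tilde p-\hat p_k(x)\|_1\le\beta_k^p(x).$$
Hats denote empirical means, and these three constraints are dropped when $N_k(x)=0$. We write $M\in\mathcal M_k$ if $(\bar r(x),\bar\tau(x),p(x))\in C_k(x)$ for every $x$. If some $C_k(x)$ is empty, $\pi_k$ is arbitrary.

The original pseudo-code also imposes $\tilde r\le R\tilde\tau$, whereas the original closed-form update does not. Our proofs hold with or without this constraint.

**Extended value iteration (EVI).** Define
$$Gh(s)=\max_a\ \max_{(\tilde r,\tilde\tau,\tilde p)\in C_k(s,a)}\frac{\tilde r+\tilde ph-h(s)}{\tilde\tau}. \tag{2}$$
Fix $\eta\in(0,\tau_{\min})$. From an arbitrary $h_0$, EVI iterates $h_{j+1}=h_j+\eta\,Gh_j$. It stops at the first iterate $h$ with
$$\operatorname{sp}(Gh)<\epsilon_k:=R/\sqrt{i_k}, \tag{3}$$
and $\pi_k(s)$ is a maximizing action in (2) at this $h$. This is the iteration of Fruit and Lazaric, with their parameter $\tau$ renamed $\eta$ and with $h_j=\eta u_j$.

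**Lemma 1.** *If all the sets $C_k(x)$ are nonempty, then EVI stops after finitely many iterations.*

The proof is in App. A.2. The lemma serves only to show that the algorithm is well defined.

## 4 Regret Analysis

**Definition 2.** The diameter is $D=\max_{s,s'}\min_\pi\mathbb E_s^\pi[T(s')]$, where $T(s')=\inf\{T_n:n\ge0,\ s_{n+1}=s'\}$. The SMDP is *communicating* if $D<\infty$.

**Assumption 1.** Every pair $x$ satisfies $0<\tau_{\min}\le\bar\tau(x)\le\tau_{\max}$ and $0\le\bar r(x)\le R\bar\tau(x)$. In addition, the reward and the holding time of each pair are, respectively, either

1. $(\sigma_r,b_r)$- and $(\sigma_\tau,b_\tau)$-sub-exponential, or
2. bounded in $[0,RT_{\max}]$ and $[T_{\min},T_{\max}]$.

Fruit and Lazaric leave the radii implicit in case 2. We use Hoeffding's, that is, (1) with $\sigma_r=RT_{\max}/2$, $\sigma_\tau=(T_{\max}-T_{\min})/2$ and $b_r=b_\tau=0$.

The assumption spells out two conventions of the original proof. Mean rewards are nonnegative, as the confidence sets require. The tail constants refer to the law given $(s,a)$, which is how that proof applies them. Constants for the laws given $(s,a,s')$ would not suffice (App. C).

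**Theorem 1** (Fruit and Lazaric, 2017). *Let $M$ be a communicating SMDP satisfying Asm. 1, and write $L=\log(n/\delta)$. From any initial state, with probability at least $1-\delta$, the regret of the algorithm satisfies, simultaneously for all $n>1$,*
$$\Delta(n)=O\Big(\big(D\sqrt S+\mathcal C\big)R\sqrt{SAnL}\Big),$$
*where*
$$\mathcal C=\begin{cases}\tau_{\max}+\Big(\dfrac{\sigma_r\vee b_r}{R}+\sigma_\tau\vee b_\tau\Big)\sqrt L&\text{in case 1,}\\[2mm] T_{\max}+(T_{\max}-T_{\min})&\text{in case 2.}\end{cases}$$

*Proof.* Let $\sigma=\sigma_r+R\sigma_\tau$ and $b=b_r+Rb_\tau$. In App. B we prove the explicit bound
$$\Delta(n)\le(50B+250\,bL)\sqrt{SAn},\qquad B:=\rho^*D\sqrt{SL}+R\max_x\bar\tau(x)+\sigma\sqrt L. \tag{4}$$
Both cases follow, because $\rho^*\le R$ (Lem. 2), $L\ge\log2$, and $\max_x\bar\tau(x)$ is at most $\tau_{\max}$ in case 1 and $T_{\max}$ in case 2. ∎

*The argument.* Let $h$ be the output of EVI and let $g=\max Gh$. If $M\in\mathcal M_k$, then $(g,h)$ satisfies a Bellman inequality in the true SMDP. This alone gives $\rho^*\le g$ and $\operatorname{sp}(h)\le gD$. The vector $w=(\rho^*/g)h$ therefore has span at most $\rho^*D$, however large $g$ is. By (3), the expected regret of a step is at most the expected increment of $w$ plus a term of order $1/\sqrt{N_k^+}$. The increments telescope within each episode. A completed episode contributes at least $1$ to the sum of the terms $1/\sqrt{N_k^+}$, so this sum also pays for the boundary terms.

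*The bound.* The leading term of (4) contains $\rho^*D$ in place of $RD$, although the algorithm does not know $\rho^*$. Dai and Walter (2019) obtained a different reward-dependent refinement of the diameter for UCRL2.

## 5 Regret in MDPs with Options

Consider an MDP $M$ and a set of options that induces a communicating SMDP $M_{\mathcal O}$ satisfying Asm. 1. In this section, $S$, $A$, $B$ and $b$ refer to $M_{\mathcal O}$.

**Corollary 1.** *With probability at least $1-\delta$, for all $n>1$, the regret in $M$ over the $T_n$ primitive steps of the first $n$ options is at most*
$$50B\sqrt{SAn}+250\,bL\min\big\{\sqrt{SAn},\ SA\log(en)\big\}+T_n\big(\rho^*(M)-\rho^*(M_{\mathcal O})\big).$$

*Proof.* The collected reward is the same in both descriptions, so the two regrets differ by the last term. The other terms are the bound on $\Delta(n)$ proved in App. B.4. ∎

Fruit and Lazaric ask whether the additional factor $\sqrt L$ for unbounded holding times is intrinsic. The corollary shows that it is absent from the leading term as $n\to\infty$. This only requires summing the $1/N$ part of the radii separately, as is usual with Bernstein-type bounds (e.g., Fruit et al., 2020).

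## 6 Conclusions

The regret bound for SMDPs follows from the stopping test of EVI, a comparison lemma in the true SMDP, Chernoff's bound, and one sum over visits. It requires neither the existence of optimal policies nor an equivalence with MDPs. We have not revisited the lower bound of Fruit and Lazaric, and the worst-case gap between the two bounds is unchanged.

## Appendix A. Average reward and extended value iteration

### A.1 A comparison lemma

For MDPs, the first conclusion below is classical (Odoni, 1969). The second is due to Bartlett and Tewari (2009, Thm. 4) when $h$ is the optimal bias; see also Lattimore and Szepesvári (2020, Ch. 38) and Boone and Gaujal (2025).

**Lemma 2.** *Suppose that $g\in\mathbb R$ and $h\in\mathbb R^S$ satisfy*
$$\bar r(x)+p(x)h-h(s)\le g\,\bar\tau(x)\qquad\text{for all }x=(s,a). \tag{5}$$
*Then $0\le\rho^*\le g$ and $\operatorname{sp}(h)\le gD$. In particular, taking $h=0$ gives $\rho^*\le R$.*

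*Proof.* Fix a policy, an initial state and a stopping time $\kappa$. The event $\{i\le\kappa\}$ is known before the outcome of step $i$, so
$$\mathbb ET_\kappa=\mathbb E\sum_{i\le\kappa}\bar\tau(x_i)\ge\tau_{\min}\mathbb E\kappa.$$
If $\mathbb E\kappa<\infty$, we may likewise replace $r_i$ and $h(s_{i+1})$ by their conditional means. Summing (5) then gives
$$0\le\mathbb E\sum_{i\le\kappa}r_i\le g\,\mathbb ET_\kappa+h(s_1)-\mathbb Eh(s_{\kappa+1}). \tag{6}$$

*Gain.* Take $\kappa=n(t)+1$, and let $V<\infty$ bound the conditional mean of $r_i^2+\tau_i^2$. Bounding the last term of a sum by the whole sum gives $\mathbb E[r_{\kappa'}^2+\tau_{\kappa'}^2]\le V\mathbb E\kappa'$ for any finite stopping time $\kappa'\ge1$. For $\kappa'=\min\{\kappa,m\}$, this yields
$$\tau_{\min}\mathbb E\kappa'\le\mathbb ET_{\kappa'}\le t+\sqrt{V\mathbb E\kappa'}.$$
Letting $m\to\infty$ shows that $\mathbb E\kappa=O(t)$. Hence $\mathbb E|r_\kappa|=O(\sqrt t)$ and $\mathbb ET_\kappa=t+O(\sqrt t)$. Dividing (6) by $t$ and letting $t\to\infty$ gives $0\le\rho^*\le g$.

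*Span.* Start at $s$, follow a policy that reaches $s'$ in expected time at most $D$, and stop on arrival. Then $\mathbb E\kappa\le D/\tau_{\min}$, and (6) gives $h(s')-h(s)\le gD$. ∎

### A.2 Proof of Lemma 1

We combine a standard span-contraction argument (Puterman, 1994, Sect. 8.5) with the observation of Jaksch et al. that optimistic transitions put mass on the best state.

Let $d_j=Gh_j$, and let $z_j$ be a state maximizing $h_j$. A vector in the $\ell_1$ ball is obtained from $\hat p_k$ by moving mass at most $\beta_k^p/2$. Sending this mass to $z_j$ instead, and using the rest of the budget in the same way, cannot decrease $\tilde ph_j$. So for each state $s$ we can choose maximizers in (2) at $h_j$ with
$$\tilde p(z_j)\ge\min\{1,\beta_k^p/2\}\ge1/\sqrt{i_k}.$$
For an unvisited pair we take $\tilde p(z_j)=1$.

Let $P_j$ be the stochastic matrix whose row $s$ is $(1-\eta/\tilde\tau)\mathbf 1_s+(\eta/\tilde\tau)\tilde p$ for these maximizers, where $\mathbf 1_s$ is the point mass at $s$. Its diagonal entries are at least $1-\eta/\tau_{\min}$. Its entries in column $z_j$ are at least $\eta/(\tau_{\max}\sqrt{i_k})$. Let $\gamma>0$ be the product of these two numbers.

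Using the maximizers for $h_j$ at $h_{j+1}$, and conversely, gives $P_jd_j\le d_{j+1}\le P_{j+1}d_j$. Therefore
$$P_{j+1}P_j\,d_j\le d_{j+2}\le P_{j+2}P_{j+1}\,d_j.$$
In both matrix products, every entry of column $z_{j+1}$ is at least $\gamma$. Thus all coordinates of $d_{j+2}-\gamma d_j(z_{j+1})$ lie between $(1-\gamma)\min d_j$ and $(1-\gamma)\max d_j$. It follows that $\operatorname{sp}(d_{j+2})\le(1-\gamma)\operatorname{sp}(d_j)$, so (3) eventually holds. ∎

## Appendix B. Analysis of SMDP-UCRL (proof of Theorem 1)

### B.1 Rescaling the output of EVI

**Lemma 3.** *If $M\in\mathcal M_k$, there is a vector $w_k$, determined at the start of episode $k$, with $\operatorname{sp}(w_k)\le\rho^*D$ and the following property. For every $x=(s,\pi_k(s))$ with $N_k(x)\ge1$, the quantity*
$$e_k(x):=\rho^*\bar\tau(x)-\bar r(x)+w_k(s)-p(x)w_k$$
*satisfies*
$$e_k(x)\le\epsilon_k\bar\tau(x)+2R\beta_k^\tau(x)+2\beta_k^r(x)+\rho^*D\beta_k^p(x).$$

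*Proof.* Let $h$ be the output of EVI and let $g=\max Gh$. The true triples compete in (2), so (5) holds. By Lem. 2, there is $\theta\in[0,1]$ with $\theta g=\rho^*$, and $w_k=\theta h$ has span at most $\rho^*D$.

By (3), a maximizing triple at $x$ satisfies $(g-\epsilon_k)\tilde\tau\le\tilde r+\tilde ph-h(s)$. Multiply by $\theta$, and use $\theta\tilde r\le\tilde r$ and $\theta\epsilon_k\le\epsilon_k$:
$$(\rho^*-\epsilon_k)\tilde\tau\le\tilde r+\tilde pw_k-w_k(s).$$
Substituting this bound on $w_k(s)$ into $e_k$, and omitting the argument $x$, we get
$$e_k\le\epsilon_k\bar\tau+(\rho^*-\epsilon_k)(\bar\tau-\tilde\tau)+(\tilde r-\bar r)+(\tilde p-p)w_k.$$
Both triples belong to $C_k(x)$, so their components differ by at most twice the radii. To conclude, use $|\rho^*-\epsilon_k|\le R$ and $(\tilde p-p)w_k\le\frac12\|\tilde p-p\|_1\operatorname{sp}(w_k)$. ∎

We set $w_k=0$ if $M\notin\mathcal M_k$, so that $\operatorname{sp}(w_k)\le\rho^*D$ always holds.

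### B.2 Concentration

Let $k(i)$ be the episode containing step $i$, and define
$$Y_n=\sum_{i\le n}\Big[\rho^*\big(\tau_i-\bar\tau(x_i)\big)+\bar r(x_i)-r_i\Big],\qquad Z_n=\sum_{i\le n}\Big[p(x_i)w_{k(i)}-w_{k(i)}(s_{i+1})\Big].$$

**Lemma 4.** *With probability at least $1-\delta$, both of the following hold:*

1. *$Y_n\le3B\sqrt n+6bL$ and $Z_n\le2B\sqrt n$ for all $n>1$;*
2. *if $SA\ge2$, then $M\in\mathcal M_k$ for all $k$.*

*Proof.* We use Chernoff's bound. If each $X_j$ is centered and $(\sigma',b')$-sub-exponential given the past, then for $u>0$,
$$\mathbb P\Big(\sum_{j\le m}X_j>t\Big)\le e^{-u}\qquad\text{whenever }t\ge\max\{\sigma'\sqrt{2mu},\,2b'u\}. \tag{7}$$
Indeed, if $\sigma'=0$ the variables vanish. Otherwise, Markov's inequality with $\lambda=2u/t$ bounds the probability by $\exp(-\lambda t+m\lambda^2\sigma'^2/2)\le e^{-u}$.

*Part 1.* Apply (7) with $m=n$ and $u=3L$ to $\tau_i-\bar\tau(x_i)$, to $\bar r(x_i)-r_i$, and to the terms of $Z_n$. The last are $(\rho^*D/2,0)$-sub-exponential by Hoeffding's lemma, since $w_{k(i)}$ is fixed before the outcome of step $i$. This gives
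$$Y_n\le\sigma\sqrt{6nL}+6bL,\qquad Z_n\le\tfrac12\rho^*D\sqrt{6nL}$$
for all $n>1$, except with probability at most $3\sum_{n\ge2}(\delta/n)^3\le3\delta/4$.

*Part 2.* Draw in advance an i.i.d. sequence of outcomes for each pair, to be revealed at its successive visits. Fix $x$ and integers $1\le N<i$. Consider the first $N$ outcomes of $x$ and the radii (1) with $i_k=i$.

Since $SA\ge2$, we have $y\le7\ell$. The test in (1) selects the larger of $\sigma_r\sqrt{2Ny}$ and $2b_ry$, so $N\beta^r$ is at least both. The same holds for $\beta^\tau$. By (7), the reward or the holding-time constraint fails with probability at most $4e^{-y}=\delta/(60SAi^7)$.

For transitions, write $\|\hat p-p\|_1=\max_{v\in\{\pm1\}^S}(\hat p-p)v$, as in Weissman et al. (2003). Apply (7) to each $v$, with $(\sigma',b')=(1,0)$ and $u=7S\log(2Ai/\delta)$. The failure probability is at most
$$2^S\Big(\frac{\delta}{2Ai}\Big)^{7S}\le\frac{\delta}{64SAi^7}.$$
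Summing both bounds over $x$, $N$ and $i$ gives at most $\frac\delta{30}\sum_{i\ge2}i^{-6}<\delta/4$. ∎

### B.3 Charging episodes to visits

Let $q_i=N_{k(i)}^+(x_i)^{-1/2}$ and $Q_n=\sum_{i\le n}q_i$.

**Lemma 5.** *For every $n$, we have $k(n)-1\le Q_n\le\sqrt{8SAn}$.*

*Proof.* In a completed episode $k$, some pair $x$ is played $N_k^+(x)$ times. These steps contribute $\sqrt{N_k^+(x)}\ge1$ to the sum, which proves the first inequality.

The second is the usual pigeonhole bound. If step $i$ is the $j$-th visit to $x_i$, then $j\le2N^+_{k(i)}(x_i)$, so $q_i\le\sqrt{2/j}$. A pair visited $n_x$ times thus contributes at most $\sqrt{8n_x}$. By Cauchy–Schwarz, $\sum_x\sqrt{8n_x}\le\sqrt{8SAn}$. ∎

### B.4 The final bound

We work on the event of Lem. 4 and fix $n>1$. By definition,
$$\Delta(n)=Y_n+\sum_{i\le n}\big(\rho^*\bar\tau(x_i)-\bar r(x_i)\big).$$
If $n\le SA$, the sum is at most $Bn\le B\sqrt{SAn}$. If $SA=1$, it is nonpositive, by Lem. 2 with $h=0$ and $g=\bar r/\bar\tau$. In both cases $\Delta(n)\le4B\sqrt{SAn}+6bL$, which suffices for (4) and for Cor. 1.

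Now let $n>SA\ge2$. Up to step $n$ we have $\log(2Ai_k/\delta)\le\ell\le3L$ and $\epsilon_{k(i)}\le Rq_i$. Since $2\sqrt{42}<13$, Lem. 3 and (1) give
$$e_{k(i)}(x_i)\le13B\,q_i+84\,bL\,q_i^2.$$
This also holds if $N_{k(i)}(x_i)=0$, because then $q_i=1$ and $e_{k(i)}(x_i)\le\rho^*\bar\tau(x_i)+\rho^*D\le2B$.

By the definition of $e_k$,
$$\Delta(n)=\sum_{i\le n}e_{k(i)}(x_i)+\sum_{i\le n}\big[w_{k(i)}(s_{i+1})-w_{k(i)}(s_i)\big]+Y_n+Z_n.$$
The second sum telescopes within each episode. By Lem. 5, it is at most $\rho^*D\,k(n)\le2B(Q_n+1)$. Hence
$$\Delta(n)\le B\big(15Q_n+7\sqrt n\big)+bL\Big(6+84\sum_{i\le n}q_i^2\Big).$$
Since $\sum_{i\le n}q_i^2\le Q_n\le\sqrt{8SAn}$, this proves (4) and Theorem 1. ∎

For Cor. 1, use in addition $\sum_{i\le n}q_i^2\le2SA\log(en)$, which follows from $q_i^2\le2/j$ in the proof of Lem. 5.

## Appendix C. The tail constants in Assumption 1

This example shows that Theorem 1 would be false if the constants in case 1 described only the laws given $(s,a,s')$. Take two states, identical actions, all rewards equal to $1$, and $0<\alpha\le1/2$. State 1 loops with probability $\alpha$ and holding time $1/\alpha$, and otherwise moves to state 2 in time $1$. State 2 returns to state 1 in time $1$.

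Every law given $(s,a,s')$ is a point mass, so it is $(1,1)$-sub-exponential. Moreover, $D\le3$ and $\rho^*\ge1/2$, and we may take $R=1$ and $\tau_{\max}=2$. From state 1, $\Delta(2)\ge1/(2\alpha)-2$ with probability at least $\alpha$. For $\delta=\alpha/2$, the claimed bound would be $O(\log(1/\alpha))$, a contradiction as $\alpha\to0$.
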